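\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\one}{\mathbf 1}

\title{A Few Late Bits Replace Collateral:\\ Tight Liveness Bounds for the ePBS Free Option}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under enshrined Proposer--Builder Separation (ePBS), a builder commits to a block several seconds before delivering it, and can leave the slot empty if the news in between is bad. The established remedies for this free option either shorten the window, which costs throughput, or penalize the builder, which requires collateral.

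We show that liveness can instead be obtained by \emph{enlarging} the option. Let the builder commit to $2^k$ variants of its block and pick one with a $k$-bit message at the last deadline. Suppose it is risk neutral, has a block of riskless value $\mu>0$, values the late information at $\Lambda$, and faces a penalty $p\ge0$. Then it withholds with probability at most $2\Lambda/((2^k+1)(\mu+p))$, whatever the application and the distribution of news. If only the end of the block may vary, so that execution stays pipelined, the bound gains a term for the benefit of trading earlier in the block.

We prove a converse for all randomized, interactive protocols that keep the window, treat blocks as opaque and do not observe the news. To guarantee a miss rate $\alpha\le1/4$ with collateral $C$, such a protocol must let the builder choose among $\Omega(\Lambda/(\alpha(\mu+C)))$ blocks. For one traded asset and deterministic protocols, our mechanism is exactly minimax optimal. In a Brownian market with linear price impact and myopic builders, mispricing and excess liquidity provider losses also vanish exponentially in $k$.
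\end{abstract}

\section{Introduction}

ePBS \cite{eip7732} scales Ethereum by separating the moment at which a builder commits to a block from the moment at which all of its data must have arrived. In between, the builder keeps watching external markets. If its own trades have turned bad, it can withhold a piece of data, and the slot stays empty for everyone. This is the \emph{free option problem} \cite{forum,mosw}.

Mazorra, \"Oz, Schlegel and Wu \cite{mosw} estimate that exercising the option would have been profitable in $0.82\%$ of the historical blocks in their sample, and in up to $6\%$ on volatile days. They analyze two mitigations. A shorter window gives up part of the scaling gain. A penalty raises the capital a builder needs, discourages blob inclusion, and has to track a market that the protocol cannot see.

Their work leaves two questions open. The historical blocks were built without the option in mind, so how many slots can be lost once builders design their positions around it? And must a protocol pay for liveness with either throughput or collateral?

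We answer both questions by looking at why a builder withholds. It gains nothing from dropping other people's transactions, and it forfeits their fees. It withholds because this is its only way to react to the news. Suppose that it could choose late among $N$ committed variants of its block. It might still fill all $N$ with speculative trades and keep the empty slot as its way of not trading. But this is optimal only if even the least useful variant is worth more than the fees forfeited on empty slots. The variants share a fixed total, the value of the late information, so the least useful one is worth little when $N$ is large. Naming one of $N$ variants takes only $\log_2N$ bits.

We call this mechanism \emph{late selection} and bound its miss rate (cf.\ Section~\ref{sec:selection}). We then show that a choice of this kind is necessary (cf.\ Section~\ref{sec:converse}), study long-run market outcomes (cf.\ Section~\ref{sec:longrun}), and discuss implementation (cf.\ Section~\ref{sec:implementation}). Throughout, builders are risk neutral, $\mu$ is the riskless value of their order flow, $\Lambda$ is the value of the information arriving in the window, and $p$ is the penalty. Our contributions are the following:
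\begin{enumerate}[topsep=2pt,itemsep=1pt,leftmargin=*]
\item With $N$ variants, the exercise probability is at most $2\Lambda/((N+1)(\mu+p))$ for every application and every distribution of news. The mechanism needs no oracle and, if $\mu>0$, no penalty.
\item Consider any protocol that keeps the window, treats blocks as opaque, does not observe the news and charges at most $C$. If it guarantees a miss rate $\alpha\le1/4$, it gives the builder a late choice among $\Omega(\Lambda/(\alpha(\mu+C)))$ blocks. As $\alpha\to0$, it must concede the entire value of the late information, less $C$, in every market.
\item For one traded asset with convex trading costs, the best worst-case exercise probability among deterministic protocols of this kind with $N$ variants is exactly $\min\{1,\Lambda/(N(\mu+C))\}$. Late selection attains it. One late bit is thus worth a doubling of $\mu+C$, and penalties alone need collateral $\Lambda/\alpha-\mu$.
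\item Consider a Brownian market with linear price impact, myopic builders, an 8-second window and 12-second slots. With no pool fee and any fixed penalty, ePBS loses at least $27\%$ of slots in the limit of deep liquidity. At any fixed depth and fee, late selection reduces missed slots to $O(N^{-3})$, and mispricing and excess liquidity provider (LP) losses to $O(N^{-1})$.
\end{enumerate}

As an illustration, take $\Lambda=1$ ETH, $\mu=0.05$ ETH and a target miss rate of $0.1\%$. A penalty that guarantees this target is almost $1000$ ETH. A two-byte message guarantees it with no penalty.

\subsection{Background and Related Work}

\parhead{ePBS.} The proposer commits to the winning builder's block at the start of a 12-second slot, and the bid is due whether or not the block is delivered. A Payload Timeliness Committee (PTC) later votes on whether the execution payload and the blobs met their respective deadlines. With the timings considered in \cite{mosw}, the builder can postpone its decision for about 8 seconds.

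\parhead{The free option.} The closest work is \cite{mosw}. It derives comparative statics for a builder who trades between a centralized exchange (CEX) and a decentralized exchange (DEX), and it proposes static and dynamic penalties; see also \cite{dynpen}. We generalize its model. To our knowledge, no distribution-free bound on the exercise probability and no lower bound over protocols were known. Later work on ePBS auctions \cite{liu,mps} addresses other questions. Similar options arise in atomic swaps \cite{han} and as ``last look'' in currency markets \cite{oomen}.

\parhead{Later commitment.} The idea that committing later weakens the motive to withhold is not new. Slot auctions \cite{slot} and late payload commitment \cite{late} let the builder fix the whole payload later in the slot. A reply to \cite{forum} argues that an option remains whenever the payload is due before the blobs, even with slot auctions, and that it is therefore inherent to scaling. We take this option as given and ask how little of the block must stay open until the last deadline for it to go unused.

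\parhead{Techniques.} For a DEX without fees, $\Lambda$ is the expected loss-versus-rebalancing \cite{lvr} over the window. Our model with fees is a linear version of the one in \cite{lvrfees}. Choosing $N$ variants is a quantization problem. Diminishing returns in one dimension are known from Monge optimization \cite{ast} and from screening with finite menus, where Wong \cite{wong} also obtains a cubic rate. Our Gaussian quantizer uses the compander of Panter and Dite \cite{pd}, and our comparison of trading volumes adapts the minimality property of truncated variation \cite{loch}. We prove the versions that we need.

\section{Late Selection}\label{sec:selection}

\parhead{Model.} A \emph{market} consists of a set $Y$ of blocks, a random signal $\omega$ that the builder observes by the end $\tau$ of the window, and integrable payoffs $\Pi(y,\omega)$. Here $\Pi(y,\omega)$ is the builder's gain if $y$ is executed rather than the slot staying empty. Expectations are conditional on what the builder knows at commitment, and its bid is sunk.

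We assume that there is a \emph{safe block} $y_0$ with
\[
\Pi(y_0,\omega)\ge\mu\ge0\qquad\text{for all }\omega .
\]
Typically, $y_0$ holds the users' transactions and the builder's atomic profits, and no risky position. We call $\mu$ the \textbf{order flow value}. Define
\[
W_n:=\sup_{y_1,\dots,y_n\in Y}E\Big[\max_{1\le i\le n}\Pi(y_i,\omega)\Big],\qquad W_\infty:=\sup_nW_n,\qquad \Lambda:=W_\infty-W_1,
\]
and assume $W_\infty<\infty$. The \textbf{information value} $\Lambda$ is at most what the builder would gain by building its block at time $\tau$ instead of time $0$.

\parhead{Mechanism.} Late selection has two parameters, a number of variants $N\ge1$ and a penalty $p\ge0$. We assume $\mu+p>0$.
\begin{enumerate}[topsep=2pt,itemsep=1pt]
\item At time $0$, the builder commits to variants $y_1,\dots,y_N\in Y$.
\item At time $\tau$, it either releases its remaining data together with an index $i$, or withholds.
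\item In the first case $y_i$ is executed. In the second, the slot is empty and the builder pays $p$.
\end{enumerate}
The list of variants need not be written out, since a block can contain a program that reads the index. The case $N=1$ is ePBS with a penalty. The builder solves
\[
V^*:=\max_{y_1,\dots,y_N}E\big[\max\{-p,\ \Pi(y_1,\omega),\dots,\Pi(y_N,\omega)\}\big].
\]
The \textbf{exercise probability} $P^*$ is the probability that it withholds.

The protocol cannot force one of the variants to be safe. For this reason, a single bit meant to cancel the builder's trades does not solve the problem.

\begin{example}
Let $\Pi(y,\omega)=\mu+2\omega y-y^2$, where $y\in\mathbb R$ is a trade and the price gap $\omega$ is uniform on $\{-x,0,x\}$. Let $N=2$. Relative to trading $y=\omega$ in every state, serving two states with the same variant costs at least $x^2/6$. Committing to $y=\pm x$ and withholding at $\omega=0$ costs $(\mu+p)/3$. If $x^2>2(\mu+p)$, the builder spends its bit on the direction of the trade, and a third of the slots are empty.
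\end{example}

Our first result shows that this behavior dies out as $N$ grows, in every market.

\begin{theorem}\label{thm:upper}
Under late selection, every optimal strategy satisfies
\[
P^*\le\frac{2\Lambda}{(N+1)(\mu+p)} .
\]
\end{theorem}

\begin{proof}
Let $A_0$ be the event that the builder withholds, and let $A_i$ be the event that it selects $y_i$, for $1\le i\le N$. Fix any block $z$ and put
\[
g_i:=E\big[(\Pi(y_i,\omega)-\Pi(z,\omega))\one_{A_i}\big],\qquad i=0,\dots,N,
\]
where $y_0$ is the safe block. Then $\sum_ig_i\le W_\infty-E[\Pi(z,\omega)]$. So the two smallest terms, say $g_i$ and $g_j$, satisfy
\[
g_i+g_j\le\frac{2}{N+1}\big(W_\infty-E[\Pi(z,\omega)]\big).
\]
Consider the following deviation. Commit to $z$ and to the $N-1$ blocks $y_l$ with $l\in\{0,\dots,N\}\setminus\{i,j\}$. Select $z$ on $A_i\cup A_j$, and select $y_l$ on every other $A_l$.

Executing $y_0$ on $A_0$ instead of withholding gains at least $(\mu+p)P^*$. Replacing $y_i$ and $y_j$ by $z$ then loses $g_i+g_j$. By optimality, $(\mu+p)P^*\le g_i+g_j$. Now let $E[\Pi(z,\omega)]$ approach $W_1$.
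\end{proof}

The bound does not depend on the number of assets. A $k$-bit index may be far too short to describe the news, and it still cuts the bound by a factor of order $2^k$.

\begin{remark}
The deviation overwrites at most two variants, so the builder need not solve an optimization problem of size $N$. If no such overwrite gains more than $\eta$, the bound holds with an additional term $\eta/(\mu+p)$. The theorem also applies to a coalition of proposer and builder, and to a forward-looking builder, provided that $\Pi$, $\mu$ and $\Lambda$ include the relevant side payments and continuation values.
\end{remark}

\subsection{Trading One Volatile Asset}

In the model of \cite{mosw}, a block is a position $y$ in one risky asset, and
\[
\Pi(y,\omega)=\mu+(1+r_\tau)y-P_{DEX}(y/P_0).
\]
Here $P_0$ is the initial CEX price, $r_\tau$ is the return over the window, and $P_{DEX}$ is the cost of the DEX trade. This cost is convex for standard automated market makers and order books, with or without proportional fees. We speak of a \emph{one-asset market} whenever $Y$ is an interval and $\Pi(\cdot,\omega)$ is concave for every $\omega$. Such markets allow a sharper bound (see Appendix~\ref{app:proofs} for all omitted proofs).

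\begin{proposition}\label{prop:oneasset}
Under late selection in a one-asset market, every optimal strategy satisfies
\[
(\mu+p)P^*\le\frac{W_\infty-W_M}{N+1-M}\qquad\text{for all }1\le M\le N .
\]
In particular, $P^*\le\Lambda/(N(\mu+p))$.
\end{proposition}

For $N=1$ this bounds the counterfactual that historical blocks cannot reveal. However the builder sizes its position, the exercise probability under ePBS is at most $\Lambda/(\mu+p)$.

\subsection{Prediction Markets}

The authors of \cite{mosw} warn that a builder awaiting an announcement could bet on it in every slot and withhold until it arrives. We can bound the damage over the whole life of such a market.

Consider a logarithmic market scoring rule \cite{hanson} with $m$ outcomes and liquidity parameter $b$. Moving its quote from the distribution $\rho$ to $\rho'$ pays $b\ln(\rho'_o/\rho_o)$ if outcome $o$ occurs. Suppose that builders share a Bayesian posterior, that windows do not overlap, and that each builder maximizes its profit in the current slot. This profit is the value of its trade plus order flow whose value is known at commitment and is at least $\mu$.

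\begin{corollary}\label{cor:prediction}
In this setting, however the news arrives, the expected total number of slots left empty under late selection is at most $2b\ln m/((N+1)(\mu+p))$.
\end{corollary}

With a subsidy $b\ln m$ of one billion dollars, $\mu$ equal to one hundred dollars and no penalty, a four-byte index keeps this number below $0.005$.

\section{What Every Live Protocol Must Do}\label{sec:converse}

Late selection obtains liveness by giving the builder more freedom. One might hope that randomization, interaction or a choice of contracts could obtain it without this concession. We show that they cannot.

\parhead{Model.} A \emph{protocol} offers finitely many \emph{contracts}, each with finitely many \emph{positions}. The builder picks a contract and puts a block in each position. It then learns $\omega$ and exchanges messages with the protocol, which may toss coins independent of $\omega$. We call the builder's strategy in this exchange a \emph{response}, and assume that there are finitely many responses. Finally, the protocol executes the block in one position or leaves the slot empty, and it charges a payment.

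\parhead{Assumptions.}
\begin{enumerate}[label=A\arabic*.,leftmargin=*,topsep=2pt,itemsep=1pt]
\item \emph{Blindness.} Any block can be put in any position. The protocol's messages, its choice of position and the payment depend only on the contract, the coins and the builder's messages.
\item \emph{Window.} Under every contract, some response leaves the slot empty with certainty. We call it withholding.
\item \emph{Collateral.} The payment lies in $[0,C]$, where $\mu+C>0$.
\end{enumerate}

Assumption A2 says that the builder still holds necessary data at time $\tau$. Rewards for delivery are covered by shifting the interval in A3. The rules may be tuned to earlier slots, to the winning bid and even to the distribution of $\omega$. In particular, each slot of the static, bid-indexed and dynamic penalty schemes of \cite{mosw} is such a protocol. So is late selection with $p\le C$.

We say that a protocol \textbf{grants an $(n,\delta)$-choice} if it has a contract, a partition of that contract's positions into $n$ classes, and $n$ responses, such that the $i$-th response executes a position in the $i$-th class with probability at least $1-\delta$. By A1, the builder can then run late selection among any $n$ blocks, in any market, with error probability at most $\delta$.

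\begin{theorem}\label{thm:converse}
Let $\delta\in(0,1)$ and $0<\alpha\le2\delta/5$, and let $n$ be an integer with
\[
2\le n\le1+\frac{\delta^2\Lambda}{5\alpha(\mu+C)} .
\]
There is a finite market with order flow value $\mu$, information value $\Lambda$ and $W_1=\mu$ that has the following property. If a protocol satisfies A1--A3, and some optimal strategy in this market leaves the slot empty with probability at most $\alpha$, then the protocol grants an $(n,\delta)$-choice.
\end{theorem}

The market offers $n-1$ mutually exclusive bets at fair odds. Each bet wins in its own rare state, and all of them lose in a common bad state. A live protocol must give the builder a reliable way to reach the safe block in the bad state. Since the protocol is blind, the builder could use the same way to reach any bet that it cannot yet reach. It refrains from doing so only if it can already reach all of them.

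Fix $\mu$, $\Lambda>0$ and $C$. Call a protocol \emph{$\alpha$-live} if, in every market with order flow value $\mu$ and information value at most $\Lambda$, every optimal strategy leaves the slot empty with probability at most $\alpha$. Say that it \emph{uses $k$ late bits} if, for each contract and each realization of the coins, at most $2^k$ positions can be reached by varying the response.

\begin{corollary}\label{cor:converse}
Consider protocols that satisfy A1--A3.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=1pt]
\item If $0<\alpha\le1/4$ and an $\alpha$-live protocol uses $k\ge0$ late bits, then $2^k\ge\Lambda/(34\alpha(\mu+C))$. Late selection with $p=C$ and $N=2^k$ is $\alpha$-live whenever $2^k\ge2\Lambda/(\alpha(\mu+C))$.
\item Along any sequence of $\alpha$-live protocols with $\alpha\to0$, and in every fixed market, the lower limit of the builder's optimal payoff is at least $W_\infty-C$.
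\end{enumerate}
\end{corollary}

Part (a) determines the number of late bits needed for liveness up to an additive constant. Part (b) says that, with bounded collateral, a protocol can stop the builder from exercising its option only by letting it act on all of the late information.

For deterministic protocols we obtain the exact constant, already in the trading model of \cite{mosw}.

\begin{proposition}\label{prop:exact}
Let $N\ge1$ and $0<\alpha<\min\{1,\Lambda/(N(\mu+C))\}$. There is a one-asset market with linear price impact, order flow value $\mu$ and information value at most $\Lambda$ that has the following property. Under every deterministic protocol that satisfies A1--A3 and has at most $N$ reachable positions per contract, every optimal strategy leaves the slot empty with probability at least $\alpha$.
\end{proposition}

By Propositions~\ref{prop:oneasset} and~\ref{prop:exact}, the best worst-case exercise probability of such protocols in one-asset markets is exactly
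\[
\min\Big\{1,\ \frac{\Lambda}{N(\mu+C)}\Big\},
\]
and late selection with $p=C$ attains it. Taking $N=1$, a penalty guarantees an exercise probability of at most $\alpha<1$ in a given slot if and only if it is at least $\Lambda/\alpha-\mu$.

\section{Long-Run Market Outcomes}\label{sec:longrun}

Besides empty slots, \cite{mosw} identifies two further harms of the option: mispricing and LP losses. We study all three over many slots.

\parhead{Model.} The CEX price is $P_t=P_0+\sigma B_t$, where $B$ is a standard Brownian motion and $\sigma>0$. The DEX has linear price impact with depth $L>0$ and charges a fee $\gamma\ge0$ per unit. Moving its quote from $a$ to $b$ earns, at CEX price $x$,
\[
\pi(a,b,x):=\tfrac L2\big[(x-a)^2-(x-b)^2\big]-L\gamma|b-a| .
\]
The builder of slot $n\ge1$ commits at time $n\Delta$ and decides at time $n\Delta+\tau$, where $0<\tau<\Delta$. It earns $\mu+\pi$ on delivery. It is myopic, that is, it maximizes its expected profit in that slot. Only builders move the quote.

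Let $X_n:=P_{n\Delta+\tau}$, and let $b_n$ be the quote after slot $n$, with $b_0=X_0$. The LP loss in slot $n$, net of fees, is $\ell_n:=\pi(b_{n-1},b_n,X_n)$. Let $\ell_n^0$ be the corresponding loss in the benchmark with no window and no option. Finally, put $\Lambda_0:=L\sigma^2\tau/2$, and let $\Phi$ be the standard normal distribution function.

First, ePBS can lose far more slots than the historical estimate suggests, even without price jumps.

\begin{proposition}\label{prop:deep}
Let $N=1$, $\gamma=0$ and $\kappa:=(\mu+p)/\Lambda_0$. Every slot is empty with probability at least
\[
\Phi\Big(-\tfrac12\sqrt{\Delta/\tau}\Big)-\Big(\tfrac12+\sqrt{\tfrac{\tau}{\Delta-\tau}}\Big)\sqrt{\tfrac{\kappa}{2\pi}} .
\]
For $\Delta=12$ and $\tau=8$, this is at least $0.27-0.77\sqrt\kappa$.
\end{proposition}

For any fixed penalty, $\kappa\to0$ as liquidity grows. At any given depth, however, late selection brings the market back to the benchmark.

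\begin{theorem}\label{thm:longrun}
Consider late selection with $N$ variants in the model of this section, and put $e:=6\sigma\sqrt\tau/N$.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=1pt]
\item Every slot is empty with probability at most $\min\{1/N,\ 221/N^3\}\cdot\Lambda_0/(\mu+p)$.
\item The mispricing beyond the fee band satisfies $E\big[(|X_n-b_n|-\gamma)_+^2\big]\le e^2$ for every $n$.
\item LP losses satisfy $\displaystyle\limsup_{T\to\infty}\Big|\frac1T\sum_{n=1}^T\big(E[\ell_n]-E[\ell^0_n]\big)\Big|\le2L\gamma e$.
\end{enumerate}
\end{theorem}

Each late bit divides the cubic bound in (a) by eight and halves $e$. With a one-byte index and no penalty, the miss rate is below $1.4\cdot10^{-5}\,\Lambda_0/\mu$.

\begin{remark}
If $\gamma=0$, part (c) shows that long-run LP losses equal the benchmark for every $N$, including ePBS itself. In this model, the option affects LPs in the long run only through their fee income.
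\end{remark}

\section{Implementation}\label{sec:implementation}

\parhead{Pipelined execution.} Late selection leaves the propagation deadlines unchanged. If validators execute blocks after the last deadline, all of the block may depend on the index. Under dual deadlines they start executing earlier. The variants should then share a common \emph{body}, and only a short \emph{tail} should read the index. CEX--DEX arbitrage uses about $2\%$ of block space \cite{mosw}, which suggests that a short tail can hold the builder's trades.

In the additive model of \cite{mosw}, this restriction costs nothing. In general, a trade may be worth more early in the block. Let $Y'$ be the set of blocks that share the body of the safe block, and let $\Lambda'$ be its information value. Suppose that every block has a counterpart in $Y'$ whose payoff is lower by at most $\eta$ in every state. In the proof of Theorem~\ref{thm:upper}, first replace each variant by its counterpart, and then take $z\in Y'$. The resulting deviation has a common body, so
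\[
(\mu+p)P^*\le\eta+\frac{2\Lambda'}{N+1}.
\]
The term $\eta$ does not decrease with $N$.

\parhead{Charging for the choice.} A designer may want to discourage the use of late information and still avoid empty slots. Let $N\ge2$, and charge a fee $f\le p$ for selecting any variant other than the first. The proof of Theorem~\ref{thm:upper}, with $i$ and $j$ chosen from $\{0,2,\dots,N\}$, gives $(\mu+p-f)P^*\le2\Lambda/N$. For $f=p$ and $\mu>0$, every change of mind costs the builder the full penalty, and yet $P^*\le2\Lambda/(N\mu)$.

\parhead{Limitations.}
\begin{enumerate}[topsep=2pt,itemsep=1pt,leftmargin=*]
\item We bound withholding for profit. Network failures, risk aversion and builders who are paid to stall the chain are outside the model. We have not estimated $\Lambda$ or $\eta$ from data.
\item We assume that the PTC agrees on the index. Equivocation has to be handled, as in slot auctions \cite{slot}.
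\item Late selection can increase the builder's advantage over traders whose orders were fixed before commitment. Corollary~\ref{cor:converse}(b) shows that, under A1--A3 and up to the collateral, this cannot be avoided as the guaranteed miss rate tends to zero.
\item The lower bounds of Section~\ref{sec:converse} are worst-case statements. They treat a block as indivisible, as when the builder's trades and its order flow form one bundle. They do not cover protocols that can identify the builder's trades or condition on the news.
\end{enumerate}

\section{Conclusion}

We have determined how often the free option can be exercised, and what a blind protocol must give up to prevent it. In one-asset markets, the worst-case exercise probability of the best deterministic protocol is $\min\{1,\Lambda/(N(\mu+C))\}$. A shorter window lowers $\Lambda$, and a penalty raises $C$. The third parameter, $N$, grows exponentially in the length of one late message. Table~\ref{tab:levers} compares the three.

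\begin{table}[ht]
\centering
\caption{Three ways to divide the bound $\Lambda/(N(\mu+C))$ by a factor $R$, when $\Lambda$ is proportional to the window.}
\label{tab:levers}
\medskip
\begin{tabular}{lll}
\toprule
Mitigation & Required change & Cost\\
\midrule
Shorter window & divide $\tau$ by $R$ & less time for propagation\\
Penalty & multiply $\mu+C$ by $R$ & builder capital\\
Late selection & add $\log_2R$ late bits & more builder discretion\\
\bottomrule
\end{tabular}
\end{table}

The main question for practice is the size of $\eta$, the builder's benefit from trading early in the block. It controls how closely late selection can approach the bound of Theorem~\ref{thm:upper} while execution remains pipelined.

\appendix
\section{Proofs}\label{app:proofs}

\subsection*{Proof of Proposition~\ref{prop:oneasset}}
\begin{proof}
The builder is free never to withhold, so $V^*\ge W_N$. Executing the safe block whenever it withholds would use $N+1$ variants and gain at least $(\mu+p)P^*$. So $V^*+(\mu+p)P^*\le W_{N+1}$, and hence
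\[
(\mu+p)P^*\le W_{N+1}-W_N .
\]
It suffices to show that $W_n$ is concave in $n$. Then $W_{N+1}-W_M$ is a sum of $N+1-M$ increments, each at least $W_{N+1}-W_N$, and the claim follows.

Let $n\ge2$. Take one list of $n-1$ blocks and one of $n+1$ blocks, and merge them, with repetitions, into $z_1\le\dots\le z_{2n}$. The entries with odd index and those with even index form two lists of $n$ blocks each.

Fix $\omega$. Let $i\ne j$ be the indices of best entries of the two original lists, named so that $\Pi(z_i,\omega)\ge\Pi(z_j,\omega)$. Let $i'$ be the neighbor of $i$ in the direction of $j$. Since $z_{i'}$ lies between $z_i$ and $z_j$, concavity gives $\Pi(z_{i'},\omega)\ge\Pi(z_j,\omega)$. The indices $i$ and $i'$ have different parity, so
\[
\max_{l\text{ odd}}\Pi(z_l,\omega)+\max_{l\text{ even}}\Pi(z_l,\omega)\ge\Pi(z_i,\omega)+\Pi(z_j,\omega).
\]
Taking expectations and then suprema gives $2W_n\ge W_{n-1}+W_{n+1}$.
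\end{proof}

\subsection*{Proof of Corollary~\ref{cor:prediction}}
\begin{proof}
Let $\nu_t$ be the posterior at time $t$, which is a martingale, and let $H$ denote entropy. At posterior $\nu$ and quote $\rho$, the supremum of the value of a trade is $-bH(\nu)-b\sum_o\nu_o\ln\rho_o$. The second term is linear in $\nu$. So a slot with window $[t,t+\tau]$ has information value at most $b\,(H(\nu_t)-E_t[H(\nu_{t+\tau})])$, where $E_t$ conditions on time $t$.

Since $H$ is concave, $E[H(\nu_t)]$ is non-increasing in $t$, and it lies in $[0,\ln m]$. The windows do not overlap, so the expected information values sum to at most $b\ln m$. Apply Theorem~\ref{thm:upper} in each slot and sum.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:converse}}
\begin{proof}
Put
\[
K:=\mu+C,\qquad M:=n-1,\qquad g:=\frac\Lambda M,\qquad \beta:=\frac{2\alpha}\delta,\qquad q:=\frac\beta{4M}.
\]
The hypotheses give $\beta\le4/5$ and $g\ge5\alpha K/\delta^2$. Therefore
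\begin{equation}\label{eq:slack}
\frac{(\beta+q)K}{g}\le\frac54\cdot\frac{2\alpha}{\delta}\cdot\frac{\delta^2}{5\alpha}=\frac\delta2 .
\end{equation}

\emph{The market.} The signal equals $0$ with probability $\beta$, and each of $1,\dots,M$ with probability $q$. It takes a neutral value with the remaining probability $1-5\beta/4\ge0$. The blocks are $y_0,\dots,y_M$, with $\Pi(y_0,\omega)=\mu$ and
\[
\Pi(y_j,\omega)=\mu+\frac gq\,\one\{\omega=j\}-\frac g\beta\,\one\{\omega=0\},\qquad j=1,\dots,M .
\]
Every block has mean $\mu$, so $W_1=\mu$. Moreover, $W_\infty=\mu+Mg=\mu+\Lambda$.

An optimal mixed strategy is a mixture of optimal pure strategies. So there is an optimal pure strategy that leaves the slot empty with probability at most $\alpha$. Fix one. For $j=0,\dots,M$, let $S_j$ be the set of positions holding $y_j$, let $r_j$ be the response used in state $j$, and let $x_j$ be the probability that $r_j$ executes a position in $S_j$. We show that $x_j\ge1-\delta$ for every $j$, which gives an $(n,\delta)$-choice.

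\emph{The safe block can be reached.} Let $z$ be the probability that $r_0$ executes a position outside $S_0$. In state $0$ the slot is empty with probability $1-x_0-z$, so
\begin{equation}\label{eq:deliver}
x_0+z\ge1-\frac\alpha\beta=1-\frac\delta2 .
\end{equation}
In state $0$, the builder's expected payoff is at most $\mu-gz/\beta$, while withholding yields at least $-C$. Switching to withholding in state $0$ therefore changes its overall expected payoff by at least $gz-\beta K$. Optimality and \eqref{eq:slack} give $z\le\delta/2$. By \eqref{eq:deliver}, $x_0\ge1-\delta$.

\emph{Every bet can be reached.} Fix $j\ge1$ and consider the following deviation under the same contract. Put $y_j$ in all positions of $S_0$, use $r_0$ in state $j$, and withhold in state $0$. Keep everything else.

By A1, each response induces the same distribution over positions and payments as before. Outside states $0$ and $j$, the blocks $y_0$ and $y_j$ have equal payoffs, so nothing changes there. In state $j$, the expected payoff was at most $\mu+gx_j/q$ and is now at least $gx_0/q-C$. State $0$ contributes a change of at least $gz-\beta K$, as above. Optimality implies
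\[
0\ge g(x_0-x_j)-qK+gz-\beta K .
\]
By \eqref{eq:slack} and \eqref{eq:deliver}, we get $x_j\ge x_0+z-\delta/2\ge1-\delta$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:converse}}
\begin{proof}
The market of Theorem~\ref{thm:converse} is finite, so it has an optimal strategy under every protocol. The theorem therefore applies to every $\alpha$-live protocol. Put $K:=\mu+C$.

(a) Take $\delta=2/3$, so that $\alpha\le2\delta/5$, and take $n=1+\lfloor4\Lambda/(45\alpha K)\rfloor$. If $n=1$, then $\Lambda/(34\alpha K)<1\le2^k$. Otherwise the protocol grants an $(n,2/3)$-choice. For fixed coins, at most $2^k$ of the $n$ responses execute a position in their own class, because the classes are disjoint. Taking expectations gives
\[
2^k\ge\frac n3>\frac{4\Lambda}{135\,\alpha K}>\frac{\Lambda}{34\,\alpha K}.
\]
The claim about late selection follows from Theorem~\ref{thm:upper}.

(b) Fix a market, blocks $y_1,\dots,y_n$ in it with $n\ge2$, and $\delta\in(0,1)$. For all sufficiently small $\alpha$, every $\alpha$-live protocol grants an $(n,\delta)$-choice. The builder can fill the $i$-th class with $y_i$ and, after seeing $\omega$, use the response of the best of these blocks. If that response fails, another of the blocks is executed or the slot is empty. So the builder earns at least
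\[
E\Big[\max_i\Pi(y_i,\omega)\Big]-2\delta\,E\Big[\max_i|\Pi(y_i,\omega)|\Big]-C .
\]
Take the lower limit as $\alpha\to0$, then let $\delta\to0$, and finally take the supremum over finite lists of blocks.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:exact}}
\begin{proof}
Put $K:=\mu+C$ and choose $g$ with $\alpha K<g<\Lambda/N$.

\emph{The market.} There are states $s=0,\dots,N$. State $s$ has probability $q_s$ and CEX--DEX price gap $x_s$, and $\Pi(y,s)=\mu+2x_sy-y^2$ for $y\in\mathbb R$. We call $2x_sy-y^2$ the trading profit, and we set it to zero for an empty slot. For small $\varepsilon>0$, let
\[
q_0=\alpha,\quad x_0=0,\qquad q_s=\varepsilon^{s-1},\quad x_s=\sqrt{g/q_s}\quad(2\le s\le N),
\]
\[
q_1=1-\alpha-\sum_{s\ge2}q_s,\qquad x_1=\sqrt{\frac{g}{\alpha(1-\alpha)}} .
\]
The information value is the variance of the gap. As $\varepsilon\to0$, it tends to $\alpha(1-\alpha)x_1^2+(N-1)g=Ng<\Lambda$. For $s<s'$, define
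\[
h(s,s'):=\frac{q_sq_{s'}}{q_s+q_{s'}}(x_{s'}-x_s)^2 .
\]
Then $h(s,s')\to g$. For $(s,s')=(0,1)$ this is the choice of $x_1$. For $s'\ge2$ it follows from $q_{s'}/q_s\to0$ and $x_s/x_{s'}\to0$. Fix $\varepsilon$ so small that the variance is at most $\Lambda$, the gaps increase with $s$, and $h(s,s')>\alpha K+\varepsilon C$ for all $s<s'$.

\emph{Splitting.} Suppose that two sets of states $S$ and $S'$, with $s:=\max S<s':=\min S'$, are served by the same trade. Let $Q,Q'$ be their probabilities and $m,m'$ their mean gaps. Serving them separately by the trades $m$ and $m'$ raises the expected trading profit by at least
\[
\min_y\big[Q(m-y)^2+Q'(m'-y)^2\big]=\frac{QQ'}{Q+Q'}(m'-m)^2\ge h(s,s').
\]

\emph{The deviation.} It suffices to show that every optimal pure strategy leaves the slot empty in state $0$. Suppose instead that a position $i$ is executed in state $0$. In each case below, the builder switches to withholding in state $0$. This costs at most $\alpha K$ in order flow and payments. It yields zero trading profit in state $0$, the same as the best trade $y=0$.

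\emph{Case 1: position $i$ is also executed in a nonempty set $S'$ of other states.} Replace its trade by the mean gap of $S'$. By splitting, with $S=\{0\}$, the expected trading profit rises by more than $\alpha K$.

\emph{Case 2: position $i$ is executed only in state $0$, and the slot is empty in some state $s\ge1$.} Let $t_0$ and $t_s$ be the payments in these two states. In state $0$ the builder could have used the response of state $s$, so $\mu-t_0\ge-t_s$. Put the trade $x_s$ in position $i$, and in state $s$ use the former response of state $0$. This gains $q_s(x_s^2+\mu-t_0+t_s)\ge q_sx_s^2\ge h(0,s)>\alpha K$.

\emph{Case 3: position $i$ is executed only in state $0$, and the slot is never empty.} The other $N$ states use at most $N-1$ positions, so some position serves a set $G$ of at least two of them. Let $s':=\max G\ge2$. Put the trade $x_{s'}$ in position $i$, and in state $s'$ use the former response of state $0$. Replace the trade in the shared position by the mean gap of $G\setminus\{s'\}$. By splitting, the expected trading profit rises by more than $\alpha K+\varepsilon C$. The change of payment in state $s'$ costs at most $q_{s'}C\le\varepsilon C$.

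In every case the deviation is strictly profitable, a contradiction.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:longrun}}
\begin{proof}
\emph{Quantizing the price move.} Let $e_M^2$ be the infimum, over sets of at most $M$ points, of the mean squared distance from $P_\tau-P_0$ to the set. Clearly $e_1^2=\sigma^2\tau$. We claim that
\begin{equation}\label{eq:quant}
e_M^2\le\frac{6\sqrt3\,\pi\,\sigma^2\tau}{M^2}<\frac{32.7\,\sigma^2\tau}{M^2}.
\end{equation}
Let $Z$ be standard normal, $F(z):=2\Phi(z/\sqrt3)-1$ and $m:=\lceil M/2\rceil$. Round $Z$ toward zero to a point $\hat Z$ of the set $\{F^{-1}(i/m):i\in\mathbb Z,\ |i|<m\}$, which has $2m-1\le M$ points. Since $F'(z)$ decreases in $|z|$, we have $|Z-\hat Z|\,F'(Z)\le|F(Z)-F(\hat Z)|\le2/M$. Moreover, $E[F'(Z)^{-2}]=\frac{3\pi}2E[\exp(Z^2/3)]=\frac{3\sqrt3\,\pi}{2}$. This proves \eqref{eq:quant}, and in particular $e_N\le e$.

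\emph{One slot.} Condition on the history at time $n\Delta$ and write $a:=b_{n-1}$. At CEX price $x$, the best quote $b^*(x)$ is the projection of $a$ on $[x-\gamma,x+\gamma]$. It earns $v(x):=\frac L2(|x-a|-\gamma)_+^2$.

For any $\hat x$, the map $x\mapsto\pi(a,b^*(\hat x),x)$ is affine, lies below $v$ and touches it at $\hat x$. It is thus the tangent of $v$ at $\hat x$. Since $v'$ is $L$-Lipschitz, this tangent is at least $v(x)-\frac L2(x-\hat x)^2$. Using the quotes $b^*(\hat x)$ for $M$ quantization points $\hat x$ as variants, we get
\begin{equation}\label{eq:WM}
\mu+E[v(X_n)]-\tfrac L2e_M^2\le W_M\le W_\infty\le\mu+E[v(X_n)] .
\end{equation}

(a) The slot is a one-asset market. Proposition~\ref{prop:oneasset} and \eqref{eq:WM} give $(\mu+p)P^*\le\frac L2e_M^2/(N+1-M)$. For $M=1$ this is $\Lambda_0/N$. For $M=\lceil2N/3\rceil$ we have $N+1-M\ge N/3$. By \eqref{eq:quant}, the bound is then at most $32.7\cdot\frac{27}4\,\Lambda_0/N^3\le221\,\Lambda_0/N^3$.

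(b) Let $b_n^*:=b^*(X_n)$ and $\varepsilon_n:=|b_n-b_n^*|$. If the builder withholds, then $b_n=a$ and its payoff is $-p\le\mu+\pi(a,a,X_n)$. Hence $W_N\le V^*\le\mu+E[\pi(a,b_n,X_n)]$. The function $\pi(a,\cdot,X_n)$ is $L$-strongly concave, so $v(X_n)-\pi(a,b_n,X_n)\ge\frac L2\varepsilon_n^2$. Together with \eqref{eq:WM}, this gives
\begin{equation}\label{eq:track}
E[\varepsilon_n^2]\le e_N^2 .
\end{equation}
Since $|X_n-b_n^*|\le\gamma$, part (b) follows.

(c) Let $I_n:=[X_n-\gamma,X_n+\gamma]$. Put $c_0:=X_0$, and let $c_n$ be the projection of $c_{n-1}$ on $I_n$. The benchmark builders follow this rule along the prices $P_{n\Delta}$, whose increments have the same law as those of $X_n$. So $E[\ell_n^0]=E[\pi(c_{n-1},c_n,X_n)]$.

The increment $X_n-X_{n-1}$ has mean zero and variance $\sigma^2\Delta$, and it is independent of $(X_{n-1},b_{n-1})$. The quadratic terms therefore telescope:
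\begin{equation}\label{eq:account}
\sum_{n=1}^TE[\ell_n]=\tfrac L2\Big(\sigma^2\Delta T-E[(X_T-b_T)^2]\Big)-L\gamma\sum_{n=1}^TE|b_n-b_{n-1}| .
\end{equation}
The same identity holds for $\ell_n^0$ with $c$ in place of $b$. By (b), the terminal terms are bounded in $T$. It remains to compare the two trading volumes.

If $\bar u$ is the projection of $u$ on an interval that contains $w$, then $|u-\bar u|+|\bar u-w|=|u-w|$. Apply this on $I_n$ with $(u,w)=(c_{n-1},b_n^*)$ and with $(u,w)=(b_{n-1},c_n)$. In each identity, replace $b_n^*$ by $b_n$ at a cost of $2\varepsilon_n$, and use the triangle inequality on the right-hand side. With $D_n:=|b_n-c_n|$, we obtain
\begin{align*}
|c_n-c_{n-1}|+D_n&\le D_{n-1}+|b_n-b_{n-1}|+2\varepsilon_n,\\
|b_n-b_{n-1}|+D_n&\le D_{n-1}+|c_n-c_{n-1}|+2\varepsilon_n .
\end{align*}
Sum each line over $n$, using $D_0=0$ and $D_T\ge0$. The two volumes differ by at most $2\sum_{n\le T}\varepsilon_n$, whose expectation is at most $2Te$ by \eqref{eq:track}. Substituting in \eqref{eq:account} proves (c).
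\end{proof}

\subsection*{Proof of Proposition~\ref{prop:deep}}
\begin{proof}
Measure prices relative to $b_{n-1}$, in units of $\sigma\sqrt\tau$. Let $d$ be the CEX price at commitment, $X$ the CEX price at the decision, and $y$ the committed quote. Given the history at commitment, $X$ is normal with mean $d$ and variance $1$. The builder's expected payoff is $\mu+\Lambda_0f(y)$, where
\[
f(y):=E\big[\max\{2yX-y^2,\ -\kappa\}\big].
\]
Suppose $d>0$; the case $d<0$ is symmetric. For $y>0$ we have $f(y)>f(-y)$, and the builder withholds when $X<\theta(y):=y/2-\kappa/(2y)$. For $0<y\le d$,
\[
f'(y)=2E\big[(X-y)\one\{X>\theta(y)\}\big]>0,
\]
because $E[X\mid X>\theta(y)]>d$. As $f$ is continuous, every optimal $y$ is at least $d$. Since $\theta$ is increasing, the conditional exercise probability is at least
\begin{equation}\label{eq:cond}
\Phi\Big(-\frac{|d|}2-\frac{\kappa}{2|d|}\Big).
\end{equation}

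The gap $d$ is the sum of the gap left by the previous slot and an independent centered normal variable with variance $s^2:=(\Delta-\tau)/\tau$. By \eqref{eq:track} with $N=1$ and $\gamma=0$, the first summand has second moment at most $1$. So $E|d|\le\sqrt{E[d^2]}\le\sqrt{\Delta/\tau}$, and $d$ has a density bounded by $1/(s\sqrt{2\pi})$.

The map $u\mapsto\Phi(-u/2)$ is convex and decreasing on $[0,\infty)$. By Jensen's inequality,
\[
E[\Phi(-|d|/2)]\ge\Phi\Big(-\tfrac12\sqrt{\Delta/\tau}\Big).
\]
It remains to bound the difference between $\Phi(-|d|/2)$ and \eqref{eq:cond}. If $|d|>\sqrt\kappa$, it is at most $\frac12\sqrt{\kappa/(2\pi)}$. Otherwise it is at most $\frac12$, and this event has probability at most $\frac2s\sqrt{\kappa/(2\pi)}$. The expected difference is thus at most $(\frac12+\frac1s)\sqrt{\kappa/(2\pi)}$, as claimed.
\end{proof}

\end{document}
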